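\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\F}{\mathbb F}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Ein}{E_{\mathrm{in}}}
\newcommand{\Eout}{E_{\mathrm{out}}}
\newcommand{\Cin}{C_{\mathrm{in}}}
\newcommand{\Cout}{C_{\mathrm{out}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\title{Secure Evaluation of Any Quantum Operation from\\ Oblivious Transfer with Polynomial Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the communication and the trusted resources needed for information-theoretically secure quantum computation do not have to grow with circuit size. Any publicly known quantum operation on $n$ qubits, distributed among $m$ players, can be evaluated with a number of oblivious transfers (or bit commitments) and a total communication that are polynomial in $m$, $n$ and the security parameter. The protocol is statistically secure with abort against a malicious adversary who statically corrupts up to $m-1$ players. The local computation of the players is not bounded. Earlier general protocols proceed gate by gate and are exponentially expensive for almost all operations.
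We reduce the general problem, with exponentially small error, to the known case of polynomial-size circuits. The main tool is a random self-reduction for arbitrary unitaries. Apart from queries to Boolean functions, it applies a single complicated unitary, once, to a register that is almost maximally mixed.
\end{abstract}

\section{Introduction}

In secure multi-party computation, players who do not trust each other want to apply a public operation to their private inputs as if a trusted party did it for them \cite{Yao82}. In the quantum version of the problem the inputs and outputs are quantum registers, and the operation is an arbitrary quantum channel. Classical functions, deterministic or randomized, are a special case.

Two players with unlimited computing power cannot solve this problem in general by communication alone, even if the communication is quantum \cite{Lo97}. They can solve it if they are given oblivious transfer (OT), the primitive that lets a receiver learn one of two bits of a sender without revealing which one \cite{Kilian88,DNS12}. In the presence of a quantum channel, OT can in turn be obtained from bit commitments \cite{BBCS91,Unruh10}.

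This leads to the question of how many instances of these primitives, and how much communication, an operation on $n$ qubits requires. Without security, $2n$ qubits of communication are enough, because one player can collect the inputs and distribute the outputs. With security, the known lower bounds are linear in $n$, and the known upper bounds for general quantum operations are exponential. We prove a polynomial upper bound.

\subsection{Previous Results}

Winkler and Wullschleger \cite{WW12} studied the efficiency of statistically secure reductions in both the classical and the quantum setting. They showed that quantum protocols can beat the classical lower bounds by an arbitrarily large factor. They also showed that OT of $k$-bit strings with a small error still needs almost $k$ bit commitments. H\"anggi and Winkler \cite{HW24} gave lower bounds for quantum protocols that compute other functions, and Hoover, Persiano and Yeo \cite{HPY26} gave lower bounds on quantum communication. For a fixed number of players, none of these bounds grows faster than the length of the inputs.

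The standard protocols for classical functions have a cost that grows with the size of a circuit for the function \cite{Kilian88,IPS08}. Whether this can be avoided has been studied since \cite{BFKR90}, where polynomial communication is achieved for arbitrary functions if the fraction of corrupted players is very small. The number of OTs needed by two players was investigated in \cite{BM04}. Linear communication is possible if the players share an exponential amount of trusted randomness \cite{IKMOP13}, and this amount can be made subexponential with the help of private information retrieval (PIR) \cite{BIKK14}. A recent preprint \cite{PSM26} obtains private simultaneous message protocols of quasi-polynomial size, and two-server PIR for tables of size $2^n$ with communication $2^{O(\log^2 n)}$. We are not aware of a polynomial bound for classical two-party protocols.

Quantum operations can be evaluated securely if a large majority of the players is honest \cite{CGS02}. Given secure classical computation, this is also possible for two players \cite{DNS10,DNS12}, and for any number of players of whom only one is honest \cite{DGJMS20}. All these protocols work through a circuit gate by gate, and almost all unitaries on $n$ qubits need exponentially many gates even to be approximated \cite{Knill95}.

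Two further results are close to our methods. Kerenidis, Lauri\`ere, Le Gall and Rennela \cite{KLLR14} showed that a single quantum server \emph{who follows the protocol} can play the roles of many PIR servers one after the other, because he returns each query before he sees the next. The second result concerns the unitary synthesis problem of \cite{AK07}. According to a recent preprint \cite{OpenAI26}, every unitary can be approximated within diamond distance $1/2$ by a polynomial-size circuit with a Boolean oracle. A version with exponentially small error could take the place of our Section~\ref{sec:unitary}. We do not use that result. Our construction keeps one call to a complicated unitary, and we show that this call can be left to a dishonest player.

\subsection{Contributions}

Our main result is the following theorem. The model is described in Section~\ref{sec:model}. The players have private quantum channels, a classical broadcast channel and unlimited local computing power, and the adversary is static and malicious.

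\begin{theorem}\label{thm:main}
There exist a polynomial $p$ and a negligible function $\eps$ such that the following holds for all $m\geq2$, $n\geq1$ and $\kappa\geq m+n$. Let $\cN$ be any publicly known quantum channel with at most $n$ input qubits and at most $n$ output qubits, divided among $m$ players. Then $\cN$ can be evaluated securely with abort against up to $m-1$ corrupted players, with an error of at most $\eps(\kappa)$, using at most $p(\kappa)$ instances of OT and at most $p(\kappa)$ qubits and bits of communication.

The same holds with bit commitments in place of OT. If fewer than $m/2$ players are corrupted, neither primitive is needed.
\end{theorem}

In the setting of \cite{WW12}, where the function is classical and only one player has an output, aborts can be removed.

\begin{corollary}\label{cor:function}
Every function $f:\{0,1\}^n\times\{0,1\}^n\to\{0,1\}^n$ with output for Bob has a quantum two-party protocol that is secure in the malicious model, without abort, with an error negligible in $\kappa$. It uses $\poly(n,\kappa)$ bit commitments and $\poly(n,\kappa)$ communication.
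\end{corollary}

Hence the linear lower bounds for quantum protocols cannot be raised above a fixed polynomial for any function or any quantum operation, even if all communication is counted. We have not tried to optimize this polynomial, and its degree is large. The honest players use exponential time in general.

The protocol is first constructed for players who are helped by a \emph{mediator}, a trusted party of polynomial size whose circuits do not depend on $\cN$. In this model we achieve an error of $2^{-\kappa}$ with a self-contained proof (Theorem~\ref{thm:mediator}). This result can also be read as a statement about delegation: a client of polynomial size can apply any public unitary to a private state with the help of two servers, one of whom is honest. The mediator is then replaced by the protocol of \cite{DGJMS20} (Section~\ref{sec:ot}).

The main difficulty is that the mediator cannot apply a general unitary $U$ itself, while a player cannot apply $U$ to encrypted data. Our solution starts from the unitary $W=UPU$, where $P$ is a random Pauli operator. There are two ways to obtain $U\ket\psi$ from one application of $W$. One can apply $W$ to $\ket\psi$ and undo $UP$ afterwards, or one can apply $W$ to $U^\dagger P\ket\psi$. The player who applies $W$ need not be told which way is used. If this step is iterated $O(n+\kappa)$ times, the register that he receives is almost maximally mixed. Every operation that the mediator has to do or undo is a fresh random Pauli operator followed by a known unitary. This is exactly what gate teleportation \cite{NC97,GC99} produces when its correction is omitted. The mediator therefore only has to prepare and unprepare known states, and queries to Boolean functions suffice for that \cite{GR02,Aaronson16}. The reduction is given in Section~\ref{sec:unitary}. Its analysis is a second-moment argument in the style of Erd\H{o}s and R\'enyi \cite{ER65}.

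The Boolean queries must be answered privately and in superposition, by players who may cheat. This is done in Sections~\ref{sec:audit} and~\ref{sec:queries}. We use low-degree extensions on random curves \cite{BF90,BFKR90} and send the points one at a time, as in \cite{KLLR14}. Each point is hidden among test registers, in the spirit of \cite{GLM08,DNS12,DGJMS20}. The errors that survive the tests are bounded by a sum over fault paths, as in \cite{AGP06}.

\section{Preliminaries}

\subsection{Notation}

All Hilbert spaces are finite-dimensional. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms, and $\tau_Q$ for the maximally mixed state of a register $Q$. Distances between maps are measured in the diamond norm. For operators $T$ and $T'$, the maps $\rho\mapsto T\rho T^\dagger$ and $\rho\mapsto T'\rho T'^\dagger$ have distance at most
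\begin{equation}\label{eq:diamond}
(\|T\|+\|T'\|)\,\|T-T'\|\;.
\end{equation}
Tensor factors that are equal to the identity are often omitted.

A \emph{Pauli operator} on a $q$-qubit register $Q$ is a tensor product of $q$ matrices from $\{I,\sigma_x,\sigma_y,\sigma_z\}$. Every operator $G$ from $QA$ to $QA'$ has a unique expansion $G=\sum_P P\otimes G_P$ over the Pauli operators, and
\begin{equation}\label{eq:parseval}
\sum_P G_P^\dagger G_P=2^{-q}\tr_Q(G^\dagger G)\;.
\end{equation}
For a uniformly random Pauli operator $P$ on $Q$ and any operator $\Delta$ on $QR$, we have
\begin{equation}\label{eq:twirl}
\Ex_P\,[P\Delta P]=\tau_Q\otimes\tr_Q\Delta\;.
\end{equation}
Let $\ket\Phi:=2^{-q/2}\sum_x\ket x\ket x$ and $\ket{\Phi_V}:=(I\otimes V)\ket\Phi$. For a fixed unitary $V$, the vectors $\ket{\Phi_{VP}}$ form an orthonormal basis as $P$ ranges over the Pauli operators.

\subsection{Protocols and Security in the Malicious Model}\label{sec:model}

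There are $m\geq2$ players. Any two of them are connected by private, authenticated classical and quantum channels, and there is a classical broadcast channel. A protocol has a fixed schedule of rounds and message lengths, and a missing message is read as the all-zero state. The players may apply arbitrary quantum operations to their own systems. Before the protocol starts, the adversary corrupts a proper subset of the players, and he controls them completely. We denote his system, which includes their inputs, by $A$. Its dimension may change during the protocol.

In the \emph{ideal evaluation} of a channel $\cN$, all players send their inputs to a trusted party, who applies $\cN$ and gives the corrupted players their outputs. The adversary then decides whether the honest players receive their outputs or the message \texttt{abort}. If nobody is corrupted, there is no abort.

\begin{definition}\label{def:security}
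A protocol evaluates $\cN$ \emph{securely with abort} with an error of at most $\eps$ if, for every adversary, there is a simulator with the following property. The simulator corrupts the same players in the ideal evaluation, and the two resulting channels, from $A$ and the honest inputs to $A$ and the honest outputs, have distance at most $\eps$.
\end{definition}

The diamond norm allows arbitrary entanglement with outside systems. Ideal evaluations that are invoked one after the other can therefore be replaced by secure protocols one at a time, and the errors add up.

\subsection{Protocols with a Mediator}

A \emph{mediator} is an additional party that cannot be corrupted and has a private quantum channel to every player. Its \emph{size} is the total number of its rounds, qubits, one- and two-qubit gates and single-qubit measurements, plus the length of all messages that it sends or receives. When the mediator aborts, it informs all players and discards all its registers. An adversary who has corrupted a player may act on $A$ and force an abort at any time.

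We consider subprotocols in which the mediator acts on one of its registers, $D$, and on fresh qubits that it discards at the end. The honest players have no inputs and keep no state afterwards. For a fixed adversary, such a subprotocol is a channel with input $DA$. Its output is $DA$ if there is no abort, and $A$ otherwise. For a unitary $U$ on $D$ and a pair $\Lambda=(\Lambda_+,\Lambda_-)$ of completely positive maps on $A$, let
\[
\cI(U,\Lambda)(\rho):=\Lambda_+(U\rho U^\dagger)\;\oplus\;\Lambda_-(\tr_D\rho)\;,
\]
where the second summand stands for an abort. We call $\Lambda$ an \emph{instrument} if $\Lambda_++\Lambda_-$ preserves the trace.

\begin{definition}\label{def:implement}
A subprotocol \emph{implements} $U$ with an error of at most $\eps$ if, for every adversary, its channel has distance at most $\eps$ from $\cI(U,\Lambda)$ for some instrument $\Lambda$. If nobody is corrupted, we require $\Lambda_-=0$.
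\end{definition}

In other words, all that the adversary can do is to decide, without access to $D$, whether $U$ is applied or the protocol is aborted.

\begin{lemma}\label{lem:basic}
(a) Implementations of $U_1$ and $U_2$ with errors $\eps_1$ and $\eps_2$, executed in this order on any registers of the mediator, implement $U_2U_1$ with an error of at most $\eps_1+\eps_2$.

(b) If the channel of a subprotocol has distance at most $\eps$ from $\cI(U,\Lambda)$ for some pair $\Lambda$ of completely positive maps, then it has distance at most $2\eps$ from $\cI(U,\Lambda')$ for some instrument $\Lambda'$.
\end{lemma}
\begin{proof}
For (a), replace the two channels by $\cI(U_1,\Lambda^1)$ and $\cI(U_2,\Lambda^2)$. The result is $\cI(U_2U_1,\Lambda)$, where $\Lambda_+=\Lambda^2_+\Lambda^1_+$ and $\Lambda_-=\Lambda^1_-+\Lambda^2_-\Lambda^1_+$.

For (b), let $\Lambda'$ be the instrument obtained by running the subprotocol on $\ket0_D$ and discarding $D$. Then $\Lambda'_+\oplus\Lambda'_-$ has distance at most $\eps$ from $\Lambda_+\oplus\Lambda_-$. The map $\cI(U,\Lambda)$ consists of $\Lambda_+\oplus\Lambda_-$ followed by a fixed channel. Thus, $\cI(U,\Lambda')$ has distance at most $\eps$ from $\cI(U,\Lambda)$.
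\end{proof}

\section{Evaluating Unitaries on Encoded Data}\label{sec:audit}

\subsection{Audited Calls}

Let $V$ be a unitary on a register $Q$ of the mediator, and assume that all players know $V$. The following protocol asks the first player to apply $V$ and lets every player check his work.

\begin{framed}
\noindent Protocol \textbf{Call}$(V,Q,r)$
\begin{enumerate}
\item The mediator prepares $mr$ copies of $\ket\Phi$, where each half has the size of $Q$, and assigns $r$ copies to each player. It puts $Q$ and the $mr$ second halves into a uniformly random order and sends them to player~$1$.
\item Player $1$ applies $V$ to each of these registers and returns them. The mediator restores the original order.
\item The mediator sends each player both halves of the copies assigned to him. The player tests each copy with the projector $\proj{\Phi_V}$. The mediator aborts unless all players report that all their tests have passed.
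\end{enumerate}
\end{framed}

To analyze a call, we purify all random choices and measurements. At the end of the call we add every system involved in it, except $Q$, to $A$. We also postpone any abort of the adversary to the end of the call. The original execution is recovered by discarding registers. The call is now described by two operators $G^+$ (no abort) and $G^-$ (abort) on $QA$ with $G^{+\dagger}G^++G^{-\dagger}G^-=I$.

\begin{lemma}\label{lem:call}
For every adversary, the expansion $G^+=\sum_P VP\otimes B_P$ satisfies $\|B_I\|\leq1$ and
\[
\sum_{P\neq I}B_P^\dagger B_P\leq\frac{1}{r+1}\,I\;.
\]
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:parseval}, applied to $V^\dagger G^+$. For the second, let $\ell:=mr+1$. Whether or not player $1$ is honest, Step 2 is an isometry
\[
\sum_{\vec P=(P_1,\dots,P_\ell)}VP_1\otimes\dots\otimes VP_\ell\otimes J_{\vec P}\;,
\]
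where the $J_{\vec P}$ act on $A$ and do not depend on the random order $\pi$. By \eqref{eq:parseval}, $\sum_{\vec P}J_{\vec P}^\dagger J_{\vec P}=I$.

Fix an honest player. Let $i_0$ be the position of $Q$ under $\pi$, and let $H$ be the set of the $r$ positions assigned to this player. The term $\vec P$ leaves the copy at position $i\neq i_0$ in the state $\ket{\Phi_{VP_i}}$. His tests therefore keep exactly the terms with $P_i=I$ for all $i\in H$. The operator for the event that they pass is $\sum_P VP\otimes B'_P$, where
\[
B'_P=\frac1{\sqrt{\ell!}}\sum_\pi\ket\pi\otimes\sum_{\substack{\vec P:\;P_{i_0}=P\\ P_i=I\ (i\in H)}}\Big(\bigotimes_{i\neq i_0}\ket{\Phi_{VP_i}}\Big)\otimes J_{\vec P}\;.
\]
For fixed $P$, the vectors in this sum are orthonormal. Hence,
\[
\sum_{P\neq I}B_P'^\dagger B'_P=\sum_{\vec P}\Pr_\pi\big[P_{i_0}\neq I\text{ and }P_i=I\text{ for all }i\in H\big]\;J_{\vec P}^\dagger J_{\vec P}\;.
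\]
Given the set $H\cup\{i_0\}$, the position $i_0$ is uniform in it, and at most one of its $r+1$ values satisfies the condition. Each probability is therefore at most $1/(r+1)$.

The rest of the call does not involve $Q$. Thus, $B_P=KB'_P$ for an operator $K$ with $\|K\|\leq1$ that does not depend on $P$, and the statement follows.
\end{proof}

\subsection{Transversal Forms}

A single call is not private, because player $1$ can simply keep the registers. We will therefore only use calls on parts of an encoding that carry no information.

\begin{definition}
An isometry $E$ from $D$ to $MQ_1\dots Q_L$ is \emph{$w$-uniform} if $E^\dagger PE=0$ for every Pauli operator $P\neq I$ on $Q_1\dots Q_L$ that acts non-trivially on at most $w$ of the registers $Q_j$.
\end{definition}

This says that any $w$ of the registers $Q_j$ are maximally mixed for every input. We allow $w>L$.

\begin{definition}\label{def:form}
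A \emph{$(t,\eta)$-transversal form} of a unitary $U$ on $D$ consists of two unitaries $\Cin,\Cout$ from $DZ$ to $MQ_1\dots Q_L$ and of unitaries $V_j$ on $Q_j$, such that the isometries $\Ein:=\Cin\ket0_Z$ and $\Eout:=\Cout\ket0_Z$ have the following properties:
\begin{enumerate}
\item $(V_1\otimes\dots\otimes V_L)\,\Ein=\Eout\,U$;
\item $\|\Ein-E\|\leq\eta$ for some $2t$-uniform isometry $E$.
\end{enumerate}
\end{definition}

\begin{framed}
\noindent Protocol \textbf{Evaluate}
\begin{enumerate}
\item The mediator prepares $\ket0_Z$ and applies $\Cin$ to $DZ$.
\item For $j=1,\dots,L$, one after the other, the parties execute Call$(V_j,Q_j,4L^2)$.
\item The mediator applies $\Cout^\dagger$, measures $Z$ and aborts unless the outcome is $0$.
\end{enumerate}
\end{framed}

\begin{theorem}\label{thm:evaluate}
Let $t\geq1$. For a $(t,\eta)$-transversal form of $U$ with $L$ registers, Protocol Evaluate implements $U$ with an error of at most
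\[
24\eta+6\sqrt L\,2^{-t}\;.
\]
If $\Cin$ and $\Cout^\dagger$ are replaced by subprotocols that implement them, the error grows by at most the sum of their errors.
\end{theorem}
\begin{proof}
If all players are honest, all tests pass and $U$ is applied exactly. Now fix an adversary. We enlarge $A$ after each call as described above. This is sufficient, because discarding a part of $A$ preserves the form $\cI(U,\Lambda)$. Let $G_j^\pm$ be the operators of the $j$th call, and write
\[
\Gamma_j:=V_j^\dagger G_j^+=N_j+F_j\;,\qquad N_j:=I\otimes B_{j,I}\;,\qquad F_j:=\sum_{P\neq I}P\otimes B_{j,P}\;,
\]
where the Pauli operators act on $Q_j$. Note that $\|\Gamma_j\|\leq1$.

Since $V_j$ commutes with all later calls, we can move the unitaries $V_j$ to the end of Step 2. If the protocol aborts, they act on discarded registers and can be ignored. Let $V:=V_1\otimes\dots\otimes V_L$. The first property in Definition~\ref{def:form} gives
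\[
\Eout^\dagger V=U\Ein^\dagger\;,\qquad (I-\Eout\Eout^\dagger)V=V(I-\Ein\Ein^\dagger)\;.
\]
For any isometry $E'$ from $D$ to $MQ_1\dots Q_L$, define
\begin{align*}
T_0(E')&:=E'^\dagger\,\Gamma_L\cdots\Gamma_1E'\;,\\
T_j(E')&:=G_j^-\,\Gamma_{j-1}\cdots\Gamma_1E'\qquad(1\leq j\leq L)\;,\\
T_{L+1}(E')&:=(I-E'E'^\dagger)\,\Gamma_L\cdots\Gamma_1E'\;.
\end{align*}
The map $T(E'):\ket\psi\mapsto\bigoplus_jT_j(E')\ket\psi$ is an isometry. The channel of the protocol applies $T(\Ein)$ and measures $j$. If $j=0$ it applies $U$, and otherwise it aborts and discards $MQ_1\dots Q_L$.

Let $E$ be the $2t$-uniform isometry of the transversal form. Replacing $\Ein$ by $E$ changes the initial encoding by at most $\eta$. It changes the final isometry $\ket\phi\mapsto\Ein^\dagger\ket\phi\oplus(I-\Ein\Ein^\dagger)\ket\phi$ by at most $3\eta$. Therefore,
\begin{equation}\label{eq:replace}
\|T(\Ein)-T(E)\|\leq4\eta\;.
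\end{equation}

Next, we expand the product $\Gamma_j\cdots\Gamma_1$ into terms with factors $N_i$ and $F_i$. Let $\Omega_j$ be the sum of the terms that contain fewer than $t$ factors $F_i$. We group the other terms by the set $S$ of the first $t$ indices at which $F_i$ occurs. This gives
\begin{equation}\label{eq:paths}
\Gamma_j\cdots\Gamma_1-\Omega_j=\sum_{S\subseteq\{1,\dots,j\},\,|S|=t}\Gamma_j\cdots\Gamma_{\max S+1}\,R_S\;,
\end{equation}
where $R_S$ is the ordered product, over $i\leq\max S$, of $F_i$ for $i\in S$ and $N_i$ for $i\notin S$. With $s:=\max S$, we have
\[
R_SE=\sum_{P}PE\otimes B_{s,P_s}\cdots B_{1,P_1}\;,
\]
where $P=P_1\otimes\dots\otimes P_s$ ranges over the Pauli operators with $P_i\neq I$ exactly for $i\in S$. If $P$ and $P'$ are Pauli operators that each act on at most $t$ registers, the uniformity of $E$ implies
\begin{equation}\label{eq:orth}
E^\dagger P'PE=\delta_{P,P'}\,I\;.
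\end{equation}
Thus, there are no cross terms in $(R_SE)^\dagger(R_SE)$. Summing over $P_s,P_{s-1},\dots,P_1$ in this order and applying Lemma~\ref{lem:call} each time, we obtain $\|R_SE\|^2\leq(4L^2)^{-t}$. There are at most $L^t$ sets $S$ in \eqref{eq:paths}, so
\begin{equation}\label{eq:trunc}
\|(\Gamma_j\cdots\Gamma_1-\Omega_j)E\|\leq L^t(2L)^{-t}=2^{-t}\;.
\end{equation}

Let $\tilde T$ be obtained from $T(E)$ by replacing $\Gamma_j\cdots\Gamma_1$ with $\Omega_j$ for $j=1,\dots,L$. These $L$ changes affect orthogonal summands. By \eqref{eq:replace} and \eqref{eq:trunc},
\[
\|T(\Ein)-\tilde T\|\leq\xi:=4\eta+\sqrt L\,2^{-t}\;.
\]
We may assume that $\xi\leq1$, since the theorem is trivial otherwise.

Write $\Omega_L=\sum_PP\otimes K_P$. Only Pauli operators on fewer than $t$ registers occur, so \eqref{eq:orth} gives
\[
\tilde T_0=I_D\otimes K_I\;,\qquad\tilde T_{L+1}=\sum_{P\neq I}PE\otimes K_P\;.
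\]
The operator $G_j^-$ acts on only one more register. Hence, for every $j\geq1$, we can write $\tilde T_j=\sum_PPE\otimes K_{j,P}$ with Pauli operators on at most $t$ registers. Using \eqref{eq:orth} again, we get
\[
\tr_{MQ_1\dots Q_L}\big(\tilde T_j\rho\,\tilde T_j^\dagger\big)=\sum_PK_{j,P}\,(\tr_D\rho)\,K_{j,P}^\dagger\;.
\]
The map defined by $\tilde T$ is therefore equal to $\cI(U,\Lambda)$ for a pair $\Lambda$ of completely positive maps. By \eqref{eq:diamond}, its distance from the channel of the protocol is at most $3\xi$. Lemma~\ref{lem:basic}(b) yields the error $6\xi$.

For the last claim, replace the two subprotocols by their ideal versions from Definition~\ref{def:implement}. The two instruments only act on $A$ and decide whether to abort. They can thus be regarded as part of the strategy of the adversary in Protocol Evaluate.
\end{proof}

\section{Boolean Queries and State Preparation}\label{sec:queries}

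For a function $g:\{0,1\}^\nu\to\{0,1\}$ that is known to the players, let $O_g\ket x:=(-1)^{g(x)}\ket x$.

\begin{lemma}\label{lem:query}
For every $t\geq1$, the unitary $O_g$ can be implemented with an error of at most $6\sqrt{2t\nu+1}\,2^{-t}$ by a mediator of size $\poly(m,\nu,t)$ that does not depend on $g$.
\end{lemma}
\begin{proof}
We construct a $(t,0)$-transversal form with $L:=2t\nu+1$. Let $\F$ be the smallest field of characteristic two with more than $L$ elements. We represent its elements by bit strings with respect to a basis over $\F_2$. Let $\alpha_1,\dots,\alpha_L\in\F$ be distinct and non-zero. For $x\in\{0,1\}^\nu$ and $c=(c_1,\dots,c_{2t})\in(\F^\nu)^{2t}$, define
\[
\gamma_{x,c}(\alpha):=x+\sum_{i=1}^{2t}c_i\alpha^i\;,\qquad
E\ket x:=|\F|^{-t\nu}\sum_c\ket{x,c}_M\otimes\bigotimes_{j=1}^L\ket{\gamma_{x,c}(\alpha_j)}_{Q_j}\;.
\]
The points $\gamma_{x,c}(\alpha_j)$ are $\F_2$-linear in $(x,c)$. Thus, $E$ is computed by a circuit of $\poly(\nu,t)$ Hadamard and CNOT gates. We use this circuit as both $\Cin$ and $\Cout$.

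Let $\hat g$ be the multilinear polynomial over $\F$ that agrees with $g$ on $\{0,1\}^\nu$. The polynomial $\hat g\circ\gamma_{x,c}$ has degree less than $L$. By interpolation, there are $\mu_1,\dots,\mu_L\in\F$, depending only on the $\alpha_j$, such that
\[
g(x)=\sum_{j=1}^L\mu_j\,\hat g(\gamma_{x,c}(\alpha_j))
\]
for all $x$ and $c$. Let $\chi:\F\to\F_2$ be $\F_2$-linear with $\chi(1)=1$, and let $V_j\ket y:=(-1)^{\chi(\mu_j\hat g(y))}\ket y$. Then $(V_1\otimes\dots\otimes V_L)E=EO_g$.

It remains to show that $E$ is $2t$-uniform. Let $P\neq I$ act on at most $2t$ registers. If $P$ flips a bit, then $E^\dagger PE=0$, because the content of $M$ determines the contents of all the $Q_j$. Otherwise $P$ is diagonal, and so is $E^\dagger PE$. Its entry at $x$ is the average over $c$ of a non-trivial character of at most $2t$ of the points $\gamma_{x,c}(\alpha_j)$. These points are independent and uniform, so the average is zero. The statement follows from Theorem~\ref{thm:evaluate}.
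\end{proof}

The next lemma combines these queries with the standard method of preparing a state qubit by qubit \cite{GR02,Aaronson16}.

\begin{lemma}\label{lem:prep}
Let $\ket{\phi_z}$, for $z\in\{0,1\}^u$, be unit vectors on $v$ qubits that are known to the players. There is a unitary $S$ with $S\ket z\ket0=\ket z\ket{\phi_z}$ for all $z$ that has the following property. For every $\lambda\geq1$, both $S$ and $S^\dagger$ can be implemented with an error of at most $\poly(u,v,\lambda)\,2^{-\lambda}$ by a mediator of size $\poly(m,u,v,\lambda)$ that does not depend on the vectors.
\end{lemma}
\begin{proof}
Let $y=(y_1,\dots,y_v)$ be the outcome of measuring $\ket{\phi_z}$ in the computational basis. Choose $\theta_i=\theta_i(z,y_1,\dots,y_{i-1})\in[0,\pi/2]$ such that $\cos^2\theta_i$ is the probability of $y_i=0$ given $y_1,\dots,y_{i-1}$. Let $\theta_{v+1}(z,y)\in[0,2\pi)$ be the phase of $\langle y|\phi_z\rangle$. Angles that are undefined are set to zero. The unitary $S$ applies $\exp(-\mathrm i\theta_i\sigma_y)$ to the $i$th qubit, controlled by $z$ and the earlier qubits, for $i=1,\dots,v$. It then multiplies $\ket{z,y}$ by $\exp(\mathrm i\theta_{v+1})$.

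Rounding every angle down to a multiple of $2\pi2^{-\lambda}$ changes $S$ by at most $2\pi(v+1)2^{-\lambda}$ in operator norm. A rounded rotation or phase is a product of $\lambda$ fixed ones, each controlled by one bit of the angle. That bit is a Boolean function $g$ of qubits whose values are not changed by the rotation. The mediator computes it into a work qubit, applies a fixed gate on at most two qubits and uncomputes it. The map $\ket{x,w}\mapsto\ket{x,w\oplus g(x)}$ consists of $O_{g'}$, where $g'(x,w):=w\,g(x)$, between two Hadamard gates on the work qubit.

In total there are $2(v+1)\lambda$ queries on at most $u+v+1$ bits. The statement for $S$ follows from Lemma~\ref{lem:query} with $t=\lambda$, Lemma~\ref{lem:basic}(a) and \eqref{eq:diamond}. For $S^\dagger$, we reverse the circuit.
\end{proof}

\section{A Self-Reduction for Arbitrary Unitaries}\label{sec:unitary}

We now construct, for any unitary $U$ on $n$ qubits, a transversal form with a single register $Q$ in which $\Cin$ and $\Cout$ consist of fixed gates and state preparations.

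Let $P_a$, for $a\in\{0,1\}^{2n}$, be the Pauli operators on $n$ qubits, indexed by two bits per qubit. Let $h\geq2n$ be an integer. For a sequence of keys $k=(k_1,\dots,k_h)$ with $k_j\in\{0,1\}^{2n}$, define
\begin{equation}\label{eq:words}
W_0:=U\;,\qquad W_j:=W_{j-1}P_{k_j}W_{j-1}\;,\qquad X_j:=W_{j-1}^\dagger P_{k_j}\;,\qquad Y_j:=W_{j-1}P_{k_j}\;.
\end{equation}
We suppress the dependence on $k$, but note that $W_{j-1}$ only depends on $k_1,\dots,k_{j-1}$. With $b$ ranging over $\{0,1\}^h$, let
\begin{align*}
\Ein\ket\psi&:=2^{-nh-h/2}\sum_{k,b}\ket{k,b}_M\otimes\Big(\ket k\otimes X_h^{b_h}\cdots X_1^{b_1}\ket\psi\Big)_Q\;,\\
\Eout\ket\psi&:=2^{-nh-h/2}\sum_{k,b}\ket{k,b}_M\otimes\Big(\ket k\otimes Y_h^{1-b_h}\cdots Y_1^{1-b_1}\ket\psi\Big)_Q\;,
\end{align*}
and let $V:=\sum_k\proj k\otimes W_h$, which is a unitary on $Q$. The word $W_h$ contains $2^h$ occurrences of $U$. The string $b$, which stays with the mediator, selects the one occurrence that is not cancelled.

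\begin{lemma}\label{lem:identity}
$V\Ein=\Eout U$.
\end{lemma}
\begin{proof}
From \eqref{eq:words} and $P_{k_j}^2=I$, we get $W_j=Y_jW_{j-1}$ and $W_jX_j=W_{j-1}$. Thus, $W_jX_j^{b_j}=Y_j^{1-b_j}W_{j-1}$ for both values of $b_j$. Applying this for $j=h,\dots,1$ gives
\[
W_h\,X_h^{b_h}\cdots X_1^{b_1}=Y_h^{1-b_h}\cdots Y_1^{1-b_1}\,U
\]
for all $k$ and $b$.
\end{proof}

\begin{lemma}\label{lem:mixing}
There is an isometry $E$ from $D$ to $MQ$ such that $\|\Ein-E\|\leq2^{n-h/4}$ and $E^\dagger PE=0$ for every Pauli operator $P\neq I$ on $Q$.
\end{lemma}
\begin{proof}
Apply $\Ein$ to the second half of $\ket\Phi_{RD}$, where $R$ is a reference system of $n$ qubits. We also write $D$ for the last $n$ qubits of $Q$. Define the Hermitian operators
\[
\Delta_0:=\proj\Phi-\tau_R\otimes\tau_D\;,\qquad\Delta_j:=\tfrac12\big(\Delta_{j-1}+X_j\Delta_{j-1}X_j^\dagger\big)\;.
\]
Tracing out $M$ averages over $k$ and $b$. The resulting state $\rho_{RQ}$ therefore satisfies
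\begin{equation}\label{eq:reduced}
\rho_{RQ}-\tau_R\otimes\tau_Q=\Ex_k\,\big[\proj k\otimes\Delta_h\big]\;.
\end{equation}
We have $\tr_D\Delta_0=0$. Since the $X_j$ are unitaries on $D$, it follows that $\tr_D\Delta_j=0$ for all $j$. Fix $k_1,\dots,k_{j-1}$, which determines $\Delta_{j-1}$ and $W_{j-1}$. By \eqref{eq:twirl},
\[
\Ex_{k_j}\big[X_j\Delta_{j-1}X_j^\dagger\big]=W_{j-1}^\dagger\,\Ex_{k_j}\big[P_{k_j}\Delta_{j-1}P_{k_j}\big]\,W_{j-1}=0\;.
\]
Hence,
\[
\Ex_{k_j}\|\Delta_j\|_2^2=\tfrac12\|\Delta_{j-1}\|_2^2+\tfrac12\,\Ex_{k_j}\tr\big(\Delta_{j-1}X_j\Delta_{j-1}X_j^\dagger\big)=\tfrac12\|\Delta_{j-1}\|_2^2\;.
\]
Since $\|\Delta_0\|_2^2=1-4^{-n}$, we obtain $\Ex_k\|\Delta_h\|_2^2\leq2^{-h}$. The operator $\Delta_h$ acts on a space of dimension $4^n$. Thus, \eqref{eq:reduced} and the Cauchy--Schwarz inequality give
\[
\|\rho_{RQ}-\tau_R\otimes\tau_Q\|_1=\Ex_k\|\Delta_h\|_1\leq2^n\,\Ex_k\|\Delta_h\|_2\leq2^{n-h/2}\;.
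\]
The square-root fidelity of the two states is therefore at least $1-2^{n-h/2-1}$. The register $M$ has $2nh+h$ qubits, which is at least the number $2nh+2n$ of qubits in $RQ$. By Uhlmann's theorem, $\tau_R\otimes\tau_Q$ has a purification $\ket\omega_{RMQ}$ with
\[
\big\|(I\otimes\Ein)\ket\Phi-\ket\omega\big\|^2\leq2^{n-h/2}\;.
\]
As its marginal on $R$ is $\tau_R$, we can write $\ket\omega=(I\otimes E)\ket\Phi$ for an isometry $E$. The left-hand side is then equal to $2^{-n}\|\Ein-E\|_2^2$, which gives $\|\Ein-E\|\leq2^{n-h/4}$.

Finally, for every operator $O$ on $R$ and every Pauli operator $P\neq I$ on $Q$,
\[
2^{-n}\tr\big(O^{\mathsf T}E^\dagger PE\big)=\bra\omega O\otimes P\ket\omega=\tr(\tau_RO)\tr(\tau_QP)=0\;.
\]
Hence, $E^\dagger PE=0$.
\end{proof}

\begin{lemma}\label{lem:circuits}
There are unitaries $\Cin$ and $\Cout$ with $\Cin\ket0_Z=\Ein$ and $\Cout\ket0_Z=\Eout$. Each is a product of $O(nh)$ one- and two-qubit gates that do not depend on $U$ and of $h$ unitaries $S$ from Lemma~\ref{lem:prep} with $u\leq2nh$ and $v=2n$.
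\end{lemma}
\begin{proof}
Let $\Theta:=\sum_a\ket a\bra\Phi(P_a\otimes I)$. This is a unitary on $2n$ qubits and a tensor product of $n$ two-qubit gates. For every unitary $W$ and every vector $\ket\psi$ on $n$ qubits, we have the teleportation identity
\begin{equation}\label{eq:teleport}
(\Theta\otimes I)\big(\ket\psi\otimes\ket{\Phi_W}\big)=2^{-n}\sum_a\ket a\otimes WP_a\ket\psi\;.
\end{equation}
The circuit $\Cin$ performs the following steps for $j=1,\dots,h$, without measuring anything.
\begin{enumerate}
\item It applies a Hadamard gate to a fresh qubit, which holds $b_j$.
\item Controlled by $k_1,\dots,k_{j-1}$ and $b_j$, it prepares $\ket{\Phi_W}$ on $2n$ fresh qubits. Here $W=W_{j-1}^\dagger$ if $b_j=1$, and $W=I$ if $b_j=0$.
\item It applies $\Theta$ to the data and the first half of this state. These $2n$ qubits now hold $k_j$, and the second half holds the data.
\item If $b_j=0$, it applies $P_{k_j}$ to the data.
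\end{enumerate}
By \eqref{eq:teleport}, these steps map the data $\ket\psi$ to $2^{-n-1/2}\sum_{k_j,b_j}\ket{k_j,b_j}\otimes X_j^{b_j}\ket\psi$. At the end, the circuit copies $k$ into $2nh$ fresh qubits with CNOT gates. If $Z$ consists of all the fresh qubits, the result is $\Ein$.

The circuit $\Cout$ differs in two places. In Step 2 it uses $W=W_{j-1}$ if $b_j=0$ and $W=I$ if $b_j=1$. In Step 4 it applies $P_{k_j}$ if $b_j=1$. Each round then applies $Y_j^{1-b_j}$ to the data, and the result is $\Eout$.
\end{proof}

The keys must be kept in superposition. Teleportation applies $Y_j$ for a random key and not for a prescribed one, and the mediator can undo these operations only by running the whole circuit $\Cout$ backwards. This is why we need the coherent queries of Lemma~\ref{lem:query}.

\begin{theorem}\label{thm:mediator}
For all $m\geq2$ and $n,\kappa\geq1$, there is a mediator of size $\poly(m,n,\kappa)$ with the following property. For every unitary $U$ on $n$ qubits, there are instructions for the players such that the resulting subprotocol implements $U$ with an error of at most $2^{-\kappa}$, against any adversary who corrupts at most $m-1$ players.
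\end{theorem}
\begin{proof}
Let $\lambda\geq1$ and $h:=4(n+\lambda)$. As there is only one register $Q$, the isometry $E$ of Lemma~\ref{lem:mixing} is $w$-uniform for every $w$. By Lemmas~\ref{lem:identity}, \ref{lem:mixing} and~\ref{lem:circuits}, the unitaries $\Cin$, $\Cout$ and $V$ are a $(\lambda,2^{-\lambda})$-transversal form of $U$ with $L=1$.

By Lemmas~\ref{lem:circuits}, \ref{lem:prep} and~\ref{lem:basic}(a), $\Cin$ and $\Cout^\dagger$ can be implemented with an error of $\poly(n,\lambda)\,2^{-\lambda}$ by a mediator of size $\poly(m,n,\lambda)$ that does not depend on $U$. Theorem~\ref{thm:evaluate} now gives an implementation of $U$ with an error of at most $(30+\poly(n,\lambda))\,2^{-\lambda}$. This is at most $2^{-\kappa}$ for a suitable $\lambda=O(\kappa+\log n)$.
\end{proof}

\section{Reduction of Quantum Operations to OT}\label{sec:ot}

It remains to remove the mediator. We use the following known result on circuits of polynomial size.

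\begin{theorem}[\cite{DGJMS20}, with \cite{IPS08,Unruh10,RB89,CDN15}]\label{thm:known}
Consider circuits of Clifford gates, $T$ gates and measurements, whose size and number of players are bounded by a fixed polynomial in $\kappa$. Such circuits can be evaluated securely with abort, with an error negligible in $\kappa$, using $\poly(\kappa)$ communication and $\poly(\kappa)$ instances of OT. The same holds with bit commitments in place of OT, and with neither primitive if fewer than half of the players are corrupted.
\end{theorem}

In more detail, \cite{DGJMS20} gives an information-theoretic reduction of this task to stateful classical computation with abort, for up to $m-1$ corrupted players. The classical task has statistically secure, universally composable protocols from OT \cite{IPS08}, and from an honest majority with broadcast \cite{RB89,CDN15}. By \cite{Unruh10}, these protocols remain secure against quantum adversaries, and OT can be replaced by commitments.

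Our mediator keeps a quantum memory between rounds, which a single circuit evaluation does not. This gap is closed by standard authentication techniques. We prove the following lemma in the Appendix.

\begin{lemma}\label{lem:storage}
Assume that $\cN$ can be evaluated securely with abort, with an error of at most $\eps$, by players who only communicate with a mediator of size $s$. Then, for every $\lambda\geq1$, it can be evaluated securely with abort without a mediator, with an error of at most $\eps+O(s\,2^{-\lambda})$, using at most $s$ consecutive ideal evaluations of circuits of size $\poly(m,s,\lambda)$. These circuits depend only on the mediator and on $\lambda$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The channel $\cN$ has at most $4^n$ Kraus operators. It can therefore be realized by padding the input with zeros to $3n$ qubits, applying a unitary $U$ and discarding some qubits. We fix one such $U$ as part of the protocol. The players send their inputs to a mediator. The mediator pads them, implements $U$ by Theorem~\ref{thm:mediator}, discards the superfluous qubits and distributes the outputs.

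Fix an adversary. Up to an error of $2^{-\kappa}$, we can replace the implementation of $U$ by $\cI(U,\Lambda)$ for an instrument $\Lambda$ on $A$. The simulator runs the adversary until he sends his inputs, forwards them to the ideal evaluation and applies $\Lambda$ to $A$. If the outcome is an abort, it discards the outputs of the corrupted players and aborts. Otherwise, it hands these outputs to the adversary and forwards his decision on whether to abort. Since $\cN$ preserves the trace, discarding all its outputs is the same as discarding its inputs. The simulation is thus identical to the modified execution, and the protocol with the mediator has an error of at most $2^{-\kappa}$.

Next, we apply Lemma~\ref{lem:storage} with $\lambda=\kappa$. Since $\kappa\geq m+n$, this gives $\poly(\kappa)$ consecutive evaluations of circuits of size $\poly(\kappa)$. They depend only on $m$, $\kappa$ and the lengths of the inputs and outputs. By the Solovay--Kitaev theorem \cite{DN06}, we can replace their gates by Clifford and $T$ gates, with polynomial overhead and a total error of $2^{-\kappa}$. Finally, we replace each ideal evaluation by the protocol of Theorem~\ref{thm:known}. The sum of all errors is negligible in $\kappa$, the total cost is polynomial in $\kappa$, and neither bound depends on $\cN$.
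\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:function}]
Apply Theorem~\ref{thm:main}, with security parameter $\kappa+2n+2$, to the channel that measures the inputs $x$ and $y$ and gives $f(x,y)$ to Bob. Alice ignores an abort, and Bob outputs $f(0^n,y)$ in this case. If Bob is corrupted, an abort has no effect on Alice. If Alice is corrupted, her simulator receives no output from the ideal evaluation. It can therefore decide whether to abort before it submits an input, and submit $0^n$ instead of aborting.
\end{proof}

\appendix[Storing the Memory of the Mediator]

We use the Clifford authentication code \cite{ABE10,DNS12} for the memory, and the algebraic manipulation detection code of \cite{CDFPW08} for its key.

\begin{proof}[Proof of Lemma~\ref{lem:storage}]
Every round of the mediator is a circuit that maps its memory and the messages of the players to a new memory and new messages. We perform each round by one ideal evaluation and add the following steps.

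At the end of every round but the last, the circuit draws uniform $w,x\in\F_{2^d}$. It appends $\lambda$ qubits in the state $\ket0$ to the memory and applies a Clifford operator $C_w$. Here $d=\poly(s,\lambda)$ is at least $\lambda$, and is large enough for $C_w$ to be within statistical distance $2^{-\lambda}$ of a uniformly random Clifford operator. This step has polynomial size \cite{KS14}. The circuit gives the encoded memory to player $1$, and gives each player one share of a uniformly random additive sharing of
\[
(w,\;x,\;x^3+wx)\;.
\]
At the beginning of the next round, the players return these registers. The circuit measures and adds the shares, and checks that the resulting triple has this form. It then undoes the Clifford operator named by the first component and checks that the $\lambda$ additional qubits are zero. If a check fails, it discards everything and outputs \texttt{abort} to all players.

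We show that one such transfer can be replaced, with an error of $O(2^{-\lambda})$, by a mediator that keeps its memory. An adversary who aborts after seeing his outputs is treated as one who returns wrong shares.

At least one player is honest. The shares of the corrupted players are therefore uniform and independent of everything else that the adversary sees, and he can generate them himself. The shares that he returns add an offset $e=(e_1,e_2,e_3)$, known to him, to the triple. Given $w$, the element $x$ is uniform and independent of $e$ and of all quantum registers. The first check passes if and only if
\[
e_2x^2+(e_2^2+e_1)\,x+(e_2^3+we_2+e_1e_2+e_3)=0\;.
\]
For $e\neq0$, the left-hand side is a non-zero polynomial in $x$, so this happens with probability at most $2^{1-d}$. Up to an error of $O(2^{-\lambda})$, we may thus abort whenever $e\neq0$, and assume that the Clifford operator is uniform and is used only for encoding and decoding.

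Let $\sum_PP\otimes G_P$ be the purified action of the adversary on the encoded memory and on $A$, where $A$ includes his messages and his choice of $e$. Conjugation by a uniformly random Clifford operator removes all cross terms between different Pauli operators. It also turns every $P\neq I$ into a uniformly random Pauli operator different from $I$. Such an operator leaves the $\lambda$ additional qubits at zero with probability at most $2^{-\lambda}$.

Up to an error of $O(2^{-\lambda})$, the transfer therefore has the following effect. The measurement with operators $G_P$ is applied to $A$. If $P=I$ and $e=0$, the protocol continues with the memory unchanged. Otherwise, the memory is discarded and the protocol aborts. An adversary can do exactly this against a mediator that keeps its memory. The statement follows by adding the errors of the at most $s$ transfers.
\end{proof}

\end{document}
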